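# A Sharp Rounding Threshold for Cube-Root Inference on Misspecified Linear Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear treatment regime is often estimated by maximizing the augmented inverse probability weighting (AIPW) estimator of its value. Cheng and Yang (2024) derived a cube-root limit law for the coefficients when the covariates have a density. Recorded covariates are rounded, so we ask how far this assumption can be weakened.

We consider regimes with an intercept and at least two covariates, recorded on a grid of mesh $n^{-\gamma}$. The underlying model is smooth and compactly supported, with a unique nondegenerate optimum. Nuisance functions are known or accurately cross-fitted. The limit law survives when $\gamma>(k+1)/(3k)$. Here $k$ is a Diophantine index of the optimal slopes, equal for almost every choice of nonzero coefficients to the number of covariates the regime uses. If the treatment effect does not vanish identically on the decision boundary, the law fails whenever $1/3\le\gamma<(k+1)/(3k)$, because nearly optimal regimes lock onto rational slopes. In the interior of that range, no estimator has both regret $O_p(n^{-2/3})$ and a nondegenerate cube-root limit for its slopes, under any deterministic centering.

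## 1 Introduction

A treatment regime assigns treatment according to a patient's covariates, and its value is the mean outcome it produces. Linear regimes are popular because their coefficients can be interpreted. Zhang et al. (2012) proposed estimating them by maximizing the AIPW estimator of the value. This approach targets the best linear regime even when the best unrestricted regime is nonlinear.

Building on Kim and Pollard (1990) and Wang et al. (2018), Cheng and Yang (2024) obtained a cube-root limit law for the estimated coefficients. They used the bootstrap of Cattaneo et al. (2020) for inference, and recommended electronic health records as a source of large samples. Their Assumption 8 requires a continuously differentiable covariate density. Health records, however, store age, temperature and laboratory values to a fixed precision.

Three lines of work concern discrete designs. The first keeps the support fixed and studies partial identification in the related maximum score problem (Komarova, 2013; Blevins, 2015; Khan et al., 2026). The second lets a one-dimensional grid shrink with the sample size. The closest result to ours is that of Tang et al. (2012), who showed that the cube-root law for current status data holds on a grid of mesh $n^{-\gamma}$ exactly when $\gamma>1/3$. The third recovers lines and curves from gridded data, where accuracy depends on rational approximation of the slope (Hall and Raimondo, 1997, 1998).

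The one-dimensional result suggests that rounding is harmless once it is finer than the sampling error $n^{-1/3}$. We show that this is false for linear regimes. Under misspecification, the boundary of the best linear regime passes through patients who benefit and patients who are harmed. A hyperplane with rational slopes can contain a whole layer of grid points, and a very small tilt splits that layer favorably. The resulting gain can exceed both the sampling noise and the cost of moving to the rational slopes.

Under the assumptions in Sections 2 and 3, we make the following contributions.

- We determine the threshold $\gamma^*=(k+1)/(3k)$ for every vector of optimal slopes. The cube-root law holds for $\gamma>\gamma^*$. Under misspecification at the boundary, it fails for $1/3\le\gamma<\gamma^*$.
- Under the same misspecification, we locate the nearly optimal regimes on the grid. For $k>1$, we find the exact exponents of their displacement and their gain in value. These descriptions hold along a subsequence of meshes in general, and along the full sequence for almost every slope vector.
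- For $1/3<\gamma<\gamma^*$, we show that changing the estimator cannot remove this obstruction. Jittering restores the limit law, but any method that does so loses the $n^{-2/3}$ regret rate.

Section 2 gives the setup, Section 3 the results, and Section 4 an example. Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Background

Write a covariate vector as $x=(z,x_l)\in\mathbb R^{l-1}\times\mathbb R$, where $l\ge2$, and put $\bar z=(1,z^{\rm T})^{\rm T}$. We consider the regimes
$$d(x;\theta)=I(x_l>\theta^{\rm T}\bar z),\qquad \theta=(\tau,\omega)\in\Theta,$$
where $\tau$ is the intercept, $\omega\in\mathbb R^{l-1}$ is the slope vector, and $\Theta\subset\mathbb R^l$ is compact. Normalizing one coefficient gives a smooth local chart for the unit-norm parametrization.

At resolution $m$, the covariates lie in $\mathcal X_m=m^{-1}\mathbb Z^l$. We observe $n$ independent copies of $(X,A,Y)$ under a law $P_m$, where $A$ is a binary treatment and $Y(0),Y(1)$ are the potential outcomes.

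**Assumption 1.** Under $P_m$, $Y=Y(A)$, and $\{Y(0),Y(1)\}$ is independent of $A$ given $X$. Uniformly in $m$, the covariates and outcomes are bounded, and $e_m(X)=P_m(A=1\mid X)$ is bounded away from $0$ and $1$.

Let $\mu_{m,a}(x)=\mathbb E_m(Y\mid X=x,A=a)$ and $h_m=\mu_{m,1}-\mu_{m,0}$. The AIPW score is
$$\Gamma=h_m(X)+\frac{A\{Y-\mu_{m,1}(X)\}}{e_m(X)}-\frac{(1-A)\{Y-\mu_{m,0}(X)\}}{1-e_m(X)}.$$
Define $f_m(x)=m^lP_m(X=x)$ and $S_m(x)=\mathbb E_m(\Gamma^2\mid X=x)$. The value and regret of a regime are
$$V_m(\theta)=\mathbb E_m\,Y\{d(X;\theta)\},\qquad {\rm Reg}_m(\theta)=\max_{\theta'\in\Theta}V_m(\theta')-V_m(\theta).$$

The laws $P_m$ approximate a continuous reference model with density $f$, treatment effect $h$ and score second moment $S$. Put $\psi=hf$.

**Assumption 2.** The functions $f$ and $h$ are continuously differentiable on $\mathbb R^l$, $f$ has compact support, and $S$ is continuous and positive. The function $\theta\mapsto\int\psi(x)d(x;\theta)\,dx$ has a unique maximizer $\theta_0=(\tau_0,\omega_0)$ over $\Theta$. This maximizer is interior, and
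$$H=\int\partial_l\psi(z,\theta_0^{\rm T}\bar z)\,\bar z\bar z^{\rm T}\,dz$$
is positive definite.

**Assumption 3.** Uniformly on $\mathcal X_m$,
$$f_m=O(1),\qquad h_mf_m=hf+O(1/m),\qquad S_mf_m=Sf+o(1).$$

Assumption 2 corresponds to the smoothness, uniqueness and curvature conditions of Cheng and Yang. Assumption 3 covers ordinary rounding, where $X$ is the grid point nearest to a latent $X^*$ with density $f$ and treatment is assigned with probability $e(X)$. Then $f_m$ and $h_mf_m$ are cell averages of $f$ and $hf$. The last condition holds if $e$ and the first two conditional moments of $Y(a)$ given $X^*$ are continuous.

Put $\sigma(z)=(Sf)(z,\theta_0^{\rm T}\bar z)$. Let $W$ be the centered continuous Gaussian process with $W(0)=0$ and
$$\mathbb E\{W(t)-W(t')\}^2=\int|(t-t')^{\rm T}\bar z|\,\sigma(z)\,dz.$$
In our parametrization, the limit law for continuous covariates is that of
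$$T=\operatorname*{argmax}_t\{W(t)-\tfrac12t^{\rm T}Ht\}.$$

## 3 Methods

Subsection 3.1 states the results for the population optimum, the AIPW maximizer and arbitrary estimators. Subsection 3.2 treats jittering.

### 3.1 Theorems

Let $\langle v\rangle$ be the Euclidean distance from $v$ to $\mathbb Z^{l-1}$. Call $\omega_0$ *$(\kappa,R)$-approximable* if some integer $1\le q\le R^{\kappa-1}$ satisfies $\langle q\omega_0\rangle\le1/R$. Define
$$k=\inf\{\kappa:\ \omega_0\text{ is }(\kappa,R)\text{-approximable for arbitrarily large }R\}.$$
Thus $1/(k-1)$ is the usual exponent of simultaneous approximation, and Dirichlet's theorem gives $1\le k\le l$. Call $\omega_0$ *regular* if, for each $\kappa>k$, it is $(\kappa,R)$-approximable for all large $R$.

Rational slope vectors are regular with $k=1$. If exactly $j$ slopes are nonzero, then for almost every choice of them $\omega_0$ is regular with $k=j+1$. This follows from Dirichlet's theorem and the Borel–Cantelli lemma. Typically, then, $k$ counts the covariates that the regime uses.

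Set
$$r_m=m^{-k/(k+1)},\qquad Q_m=m^{(k-1)/(k+1)},\qquad \gamma^*=\frac{k+1}{3k}.$$
The symbol $m^{o(1)}$ denotes a positive factor whose logarithm is $o(\log m)$. Lemma 3 constructs an infinite set $\mathcal N$ of resolutions that depends only on $\omega_0$. It contains all large integers when $\omega_0$ is regular.

#### 3.1.1 Optimal linear regimes on the grid

Let $\psi_0(z)=\psi(z,\theta_0^{\rm T}\bar z)$.

**Assumption 4 (misspecification at the boundary).** The function $\psi_0$ is not identically zero.

If the best unrestricted regime is $d(\cdot\,;\theta_0)$, then $\psi_0\equiv0$. Optimality among linear regimes gives only the first-order condition $\int\psi_0(z)\bar z\,dz=0$. With a single covariate, that condition forces $\psi$ to vanish at the threshold. The phenomenon below therefore needs at least two covariates.

For $\delta>0$, define the nearly optimal regimes by
$$\Theta_m(\delta)=\{\theta\in\Theta:\ {\rm Reg}_m(\theta)\le r_m^2m^{-\delta}\}.$$

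**Theorem 1.** *Suppose Assumptions 1–4 hold, and fix $\delta>0$. As $m\to\infty$ in $\mathcal N$, the following hold uniformly over $\theta=(\tau,\omega)\in\Theta_m(\delta)$.*

1. *There are $p'\in\mathbb Z^{l-1}$ and a positive integer $q'=Q_mm^{o(1)}$ with $\|\omega-p'/q'\|\le m^{-1+o(1)}$. The fractions attached to two members of $\Theta_m(\delta)$ either coincide or are at least $r_mm^{o(1)}$ apart.*
2. *If $k>1$, then $\|\omega-\omega_0\|$ and $\|\theta-\theta_0\|$ are both $r_mm^{o(1)}$, and ${\rm Reg}_m(\theta_0)=r_m^2m^{o(1)}$.*
3. *If $k=1$, the slopes of the members of $\Theta_m(\delta)$ form a set of diameter $O(1/m)$.*

For $k>1$, rounding at scale $1/m$ thus moves the optimal slopes by the polynomially larger amount $r_m$.

#### 3.1.2 Asymptotic distribution of the estimated regime

Let $\hat\Gamma_i$ be the score with estimated nuisance functions. Up to a term free of $\theta$, the AIPW estimator of the value is
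$$\hat V_n(\theta)=\frac1n\sum_{i=1}^n\hat\Gamma_i\,d(X_i;\theta).$$
Let $\hat\theta=(\hat\tau,\hat\omega)$ be any measurable maximizer over $\Theta$.

**Assumption 5.** The nuisance functions are cross-fitted over a fixed number of folds of comparable size. Their maximal errors on the support of $X$, denoted $\epsilon_e$ and $\epsilon_\mu$, satisfy $\epsilon_e+\epsilon_\mu=o_p(1)$ and $\epsilon_e\epsilon_\mu=o_p(n^{-1/3})$.

These rates are implied by those in Assumption 10 of Cheng and Yang. Known nuisance functions are allowed, so the negative results apply to randomized trials as well.

**Theorem 2.** *Suppose Assumptions 1–3 and 5 hold, and let $m=\lfloor n^\gamma\rfloor$.*

1. *If $\gamma>\gamma^*$, then $n^{1/3}(\hat\theta-\theta_0)\xrightarrow{D}T$ and ${\rm Reg}_m(\hat\theta)=O_p(n^{-2/3})$.*
2. *If Assumption 4 holds and $1/3\le\gamma<\gamma^*$, then $n^{1/3}(\hat\theta-\theta_0)$ does not converge in distribution to $T$.*
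3. *If Assumption 4 holds, $k>1$ and $0<\gamma<\gamma^*$, then along $m\in\mathcal N$,*
$$\|\hat\theta-\theta_0\|=r_mm^{o_p(1)},\qquad n^{1/3}\|\hat\theta-\theta_0\|\xrightarrow{p}\infty.$$

In the setting of part 3, a confidence region that contains $\hat\theta$ and has diameter $O_p(n^{-1/3})$ covers $\theta_0$ with probability tending to zero. The threshold also rises as the regime becomes sparser. It is $(l+1)/(3l)$ for a typical regime using every covariate, and $2/3$ for a regime using only one.

#### 3.1.3 A lower bound for all estimators

One might try to recover the limit law by centering at the optimum of $V_m$, or by using another estimator. The next theorem covers both possibilities.

**Theorem 3.** *Suppose Assumptions 1–4 hold, and let $m=\lfloor n^\gamma\rfloor$ with $1/3<\gamma<\gamma^*$. Let $\tilde\theta=(\tilde\tau,\tilde\omega)$ be any possibly randomized estimator with values in $\Theta$ such that*
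$$P_m\{\tilde\theta\in\Theta_m(\delta)\}\to1\quad\text{for some }\delta>0.\tag{1}$$
*Then, for every deterministic sequence $c_n$, every weak limit of $n^{1/3}(\tilde\omega-c_n)$ along $m\in\mathcal N$ is a point mass.*

*Condition (1) holds whenever ${\rm Reg}_m(\tilde\theta)=O_p(n^{-2/3})$. Under Assumption 5, it also holds for $\hat\theta$.*

The slopes of $T$ are nondegenerate (Lemma 5). Hence no estimator extends both conclusions of Theorem 2(1) to $1/3<\gamma<\gamma^*$.

### 3.2 Jittering Algorithm

Adding uniform noise is a familiar way to handle discreteness (Machado and Santos Silva, 2005). Here it takes three steps.

1. Compute the scores $\hat\Gamma_i$ from the recorded data.
2. Draw independent $U_i$, uniform on $[-1/2,1/2]^l$.
3. Let $\hat\theta^{\rm jit}$ maximize $n^{-1}\sum_i\hat\Gamma_i\,d(X_i+U_i/m;\theta)$ over $\Theta$.

**Proposition 1.** *Suppose Assumptions 1–3 and 5 hold, and let $m=\lfloor n^\gamma\rfloor$ with $\gamma>1/3$. Then $n^{1/3}(\hat\theta^{\rm jit}-\theta_0)\xrightarrow{D}T$. If $\psi_0\equiv0$, the same holds for $\hat\theta$.*

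For $1/3<\gamma<\gamma^*$, the AIPW limit law therefore fails exactly when Assumption 4 holds. Jittering repairs the law, but by Theorem 3 its regret is then not $O_p(n^{-2/3})$.

## 4 Example

Arbitrarily mild misspecification suffices. Fix any interior point $\theta_0$ of $\Theta$, and write $y=x_l-\theta_0^{\rm T}\bar z$. Let $f_1$ be a smooth even density that is positive exactly on $(-1,1)$, with variance $v$. Take
$$f(x)=f_1(y)\prod_{j=1}^{l-1}f_1(z_j),\qquad h(x)=y+\varepsilon(z_1^2-v).$$
Draw $X^*$ from $f$ and round it to obtain $X$. Randomize treatment with probability $1/2$, and let $Y(a)$ be $a\,h(X^*)$ plus independent uniform noise.

When $\varepsilon=0$, the unique optimum is $\theta_0$, and $H=f_1(0)\operatorname{diag}(1,v,\ldots,v)$. The term in $\varepsilon$ adds a smooth function to the reference value, and symmetry makes its gradient vanish at $\theta_0$. Assumption 2 therefore holds for all small $\varepsilon$, while Assumption 4 holds for every $\varepsilon\ne0$.

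Take $l=2$ and $\omega_0=\sqrt2$, which is regular with $k=2$. The threshold is $\gamma^*=1/2$. A mesh of $n^{-2/5}$ is much finer than $n^{-1/3}$. Nevertheless, the estimated slope has error $n^{-4/15+o_p(1)}$. It lies within $n^{-2/5+o_p(1)}$ of a fraction with denominator $n^{2/15+o_p(1)}$.

## 5 Discussion

The density assumption behind cube-root inference can be replaced by a condition on recording precision. For regimes misspecified at the boundary, that condition is stricter than the one-dimensional theory suggests. The health-record application of Cheng and Yang has $n=9697$, so $n^{1/3}\approx21$. The corresponding values of $n^{\gamma^*}$ are about $30$, $98$ and $455$ for $k=9$, $2$ and $1$. We do not track constants, so these figures do not decide whether that particular analysis is affected.

Several questions remain. First, we do not treat $\gamma=\gamma^*$, or $\gamma<1/3$ when $k=1$. Second, we use the same mesh for every covariate, and the lower bound uses the intercept. Finally, we study the sampling distribution and do not analyze the bootstrap on a grid.

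---

# Supplementary Material

Section A contains five lemmas, and Sections B–E prove the main results. Sawtooth sums and Fourier lower bounds for them are classical tools in discrepancy theory (Kuipers and Niederreiter, 1974). A similar balance between curvature and lattice spacing appears in Bárány and Larman (1998). We cite van der Vaart and Wellner (1996) as VW.

The positive constants $c,C$ do not depend on $m$, $n$ or $\theta$. Write
$$\rho=\|\theta-\theta_0\|,\qquad \Delta_\theta=d(\cdot\,;\theta)-d(\cdot\,;\theta_0),\qquad M(\theta)=\int\psi\Delta_\theta.$$
The function $M$ is twice continuously differentiable, with Hessian $-H$ at $\theta_0$. Assumption 2 and compactness give
$$-C\rho^2\le M(\theta)\le-c\rho^2\qquad(\theta\in\Theta).\tag{2}$$

## A Auxiliary Lemmas

Let $b(u)=u-\lfloor u\rfloor-1/2$, and define
$$D(\theta)=D(\tau,\omega)=m^{1-l}\sum_{j\in\mathbb Z^{l-1}}\psi_0(j/m)\,b(m\tau+\omega^{\rm T}j).$$
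As a function of $\tau$, $D$ has period $1/m$ and mean zero.

**Lemma 1.** *Uniformly on $\Theta$,*
$$V_m(\theta)-V_m(\theta_0)=M(\theta)+\frac{D(\theta)-D(\theta_0)}m+O\Big(\frac\rho m+\frac1{m^2}\Big).$$

*Proof.* The left side equals $m^{-l}\sum_{x\in\mathcal X_m}(h_mf_m\Delta_\theta)(x)$. In a fixed bounded set, $\Delta_\theta$ is nonzero at no more than $Cm^{l-1}(m\rho+1)$ grid points. Replacing $h_mf_m$ by $\psi$ thus costs $O(\rho/m+m^{-2})$.

Euler's summation formula gives
$$\frac1m\sum_{u\in m^{-1}\mathbb Z,\ u>y}\psi(z,u)=\int_y^\infty\psi(z,u)\,du+\frac{\psi(z,y)b(my)}m+\frac1m\int_y^\infty\partial_l\psi(z,u)b(mu)\,du.$$
Take the difference between $y=\theta^{\rm T}\bar z$ and $y=\theta_0^{\rm T}\bar z$. Then sum over $z\in m^{-1}\mathbb Z^{l-1}$ with weight $m^{1-l}$.

The third term contributes $O(\rho/m)$. The second contributes $\{D(\theta)-D(\theta_0)\}/m+O(\rho/m)$, because $\psi(z,\theta^{\rm T}\bar z)=\psi_0(z)+O(\rho)$. The first gives a Riemann sum for
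$$z\mapsto-(\theta-\theta_0)^{\rm T}\bar z\int_0^1\psi\{z,\theta_0^{\rm T}\bar z+u(\theta-\theta_0)^{\rm T}\bar z\}\,du.$$
This function has bounded support, Lipschitz constant $O(\rho)$ and integral $M(\theta)$. Its Riemann sum is therefore $M(\theta)+O(\rho/m)$. ∎

**Lemma 2.** *Let $\omega'\in\mathbb R^{l-1}$, $1\le R\le m$ and $J>0$. Suppose $\langle q\omega'\rangle>1/R$ for every integer $1\le q\le J$. Then, for all $(\tau,\omega)$,*
$$|D(\tau,\omega)|\le C\big(1/J+R/m+R\|\omega-\omega'\|\big),$$
*where $C$ depends only on $l$ and $\psi_0$.*

*Proof.* For $y=(y',y_l)\in\mathbb R^l$, put $\Phi y=(y'/R,\ J(y_l-\omega'^{\rm T}y'))$. The dual of the lattice $\Phi\mathbb Z^l$ consists of the vectors
$$(R(q\omega'-p),\ q/J),\qquad p\in\mathbb Z^{l-1},\ q\in\mathbb Z.$$
Every nonzero dual vector has length at least one, as the cases $q=0$, $1\le|q|\le J$ and $|q|>J$ show.

The transference theorem (Banaszczyk, 1993) states that the covering radius of a lattice, times the length of its shortest nonzero dual vector, is bounded by a constant depending only on $l$. Hence $\Phi\mathbb Z^l$ has covering radius at most $C$.

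Let $[y]\in\mathbb Z^l$ minimize $\|\Phi([y]-y)\|$. Up to null sets, the fibers of this map are translates of a fundamental domain, so each has volume one. The displacement $v=[y]-y$ satisfies
$$\|v'\|\le CR,\qquad |v_l-\omega^{\rm T}v'|\le\eta:=C(1/J+R\|\omega-\omega'\|).$$

For $u<u'\le u+1$, let $F(y)=\psi_0(y'/m)I(u<y_l-\omega^{\rm T}y'\le u')$. By the definition of $b$,
$$D(u'/m,\omega)-D(u/m,\omega)=(u'-u)m^{1-l}\sum_j\psi_0(j/m)-m^{1-l}\sum_{y\in\mathbb Z^l}F(y).$$
The first term is $m^{1-l}\int F+O(1/m)$. The last sum equals $\int F([y])\,dy$.

Both $F(y)$ and $F([y])$ vanish unless $\|y'\|\le Cm$. Their indicators differ only when $y_l-\omega^{\rm T}y'$ is within $\eta$ of $u$ or $u'$, and this region has volume at most $C\eta m^{l-1}$. The region where both indicators equal one has volume at most $Cm^{l-1}$, and there the weights differ by at most $CR/m$.

The oscillation of $D(\cdot,\omega)$ over a period is thus at most $C(\eta+R/m)$. Since its mean is zero, the claim follows. ∎

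Fix $\kappa\in(0,k)$ and put $a=m^{-\kappa/(\kappa+1)}\ge1/m$. For large $m$, Lemma 2 applies with $\omega'=\omega_0$, $R=m^{1/(\kappa+1)}$ and $J=R^{\kappa-1}$. Here $R/m=a$ and $1/(mJ)=a^2$. Together with Lemma 1, this gives
$$\frac{|D(\theta)|}m\le C(a^2+a\rho),\qquad |V_m(\theta)-V_m(\theta_0)-M(\theta)|\le C(a^2+a\rho).\tag{3}$$
The definition of $k$ also implies that, for fixed $\alpha>0$ and positive integers $q=q(m)$,
$$\langle q\omega_0\rangle\le m^{-\alpha+o(1)}\quad\Longrightarrow\quad q\ge m^{\alpha(k-1)+o(1)}.\tag{4}$$

**Lemma 3.** *There are an infinite set $\mathcal N$ and fractions $p/q=p(m)/q(m)$ in lowest terms such that, along $\mathcal N$,*
$$q=Q_mm^{o(1)},\qquad \|\omega_0-p/q\|^2=o\{1/(mq)\}.$$
*If $\omega_0$ is regular, $\mathcal N$ can contain all large integers.*

*Proof.* Fix $\epsilon\in(0,1/2)$. For arbitrarily large $R$, there is a fraction in lowest terms with $q\le R^{k-1+\epsilon}$ and $\|q\omega_0-p\|\le1/R$. Once $R$ is large, the definition of $k$ forces $q>R^{k-1-\epsilon}$. With $m=\lfloor R^{k+1-2\epsilon}\rfloor$,
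$$mq\|\omega_0-p/q\|^2\le\frac m{qR^2}\le R^{-\epsilon}.$$
If $\omega_0$ is regular, every large $R$ is available, and hence so is every large $m$. Let $\epsilon$ decrease to zero sufficiently slowly. ∎

Define the sampling error
$$\xi_n(\theta)=\hat V_n(\theta)-\hat V_n(\theta_0)-V_m(\theta)+V_m(\theta_0),$$
and put $s_n=n^{-1/3}+1/m$.

**Lemma 4.** *Under Assumptions 1–3 and 5,*
$$\sup_{\theta\in\Theta}\frac{|\xi_n(\theta)|}{n^{-1/3}(s_n+\rho)}=O_p(1).$$
*If $\gamma>1/3$, the process $t\mapsto n^{2/3}\xi_n(\theta_0+tn^{-1/3})$ converges weakly to $W$ in the uniform norm on compact sets.*

*Proof.* For $\rho\le s$ and $s\ge s_n$, we have
$$|\Delta_\theta(X)|\le I(|X_l-\theta_0^{\rm T}\bar Z|\le Cs),$$
and this event has probability at most $Cs$. For any fixed bounded $g$, the class $\{g\Delta_\theta\}$ is a VC class whose index is bounded in terms of $l$. The maximal inequality of VW, Theorem 2.14.1, gives
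$$\mathbb E\sup_{\rho\le s}|(\mathbb P_n-P_m)g\Delta_\theta|\le C\|g\|_\infty(s/n)^{1/2},$$
where $\mathbb P_n$ is the empirical measure. Summing over the shells $s=2^js_n$ yields
$$\mathbb E\sup_\theta\frac{|(\mathbb P_n-P_m)g\Delta_\theta|}{n^{-1/3}(s_n+\rho)}\le C\|g\|_\infty\sum_{j\ge0}(2^js_nn^{1/3})^{-1/2}\le C\|g\|_\infty.$$

Apply this first to $g=\Gamma$. Then apply it within each fold, conditionally on the training data, to $g=\hat\Gamma-\Gamma$, whose supremum norm is $o_p(1)$. Given also $X$, the mean of $\hat\Gamma-\Gamma$ is
$$(\hat e-e_m)\Big\{\frac{\hat\mu_1-\mu_{m,1}}{\hat e}+\frac{\hat\mu_0-\mu_{m,0}}{1-\hat e}\Big\},$$
which is uniformly $o_p(n^{-1/3})$. Hence, uniformly in $\theta$,
$$\xi_n(\theta)=(\mathbb P_n-P_m)\Gamma\Delta_\theta+o_p\{n^{-1/3}(s_n+\rho)\}.$$
This proves the first claim.

For the second, put $g_{n,t}=n^{1/6}\Gamma\Delta_{\theta_0+tn^{-1/3}}$. It suffices to treat $\sqrt n(\mathbb P_n-P_m)g_{n,t}$. Above each grid point $z$, the regimes indexed by $t$ and $t'$ differ at $mn^{-1/3}|(t-t')^{\rm T}\bar z|+O(1)$ grid points. At those points $S_mf_m=\sigma(z)+o(1)$. Since $mn^{-1/3}\to\infty$,
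$$P_m(g_{n,t}-g_{n,t'})^2\to\int|(t-t')^{\rm T}\bar z|\,\sigma(z)\,dz$$
uniformly on compact sets. The means are $O(n^{-1/6})$. The envelopes have bounded second moments and are $O(n^{1/6})$, so the Lindeberg condition holds. The VC property supplies the entropy condition, and the functional central limit theorem for triangular arrays (VW, Theorem 2.11.1) applies. ∎

**Lemma 5.** *The maximizer $T$ exists and is unique almost surely. Its slope component has unbounded support.*

*Proof.* If $f$ vanished on the whole boundary hyperplane, its gradient would vanish there too, because $f\ge0$. That would give $H=0$. Hence $\sigma\not\equiv0$, and all increments of $W$ between distinct points have positive variance. By Lemmas 2.5 and 2.6 of Kim and Pollard (1990), $\zeta(u)=W(u)-u^{\rm T}Hu/2$ almost surely tends to $-\infty$ and has a unique maximizer.

Fix $L>0$, and let $\mathcal U$ be the set of $u$ whose slope component has norm at most $L$. Choose $z^\circ$ with $\sigma(z^\circ)>0$, and define $t$ by $t^{\rm T}\bar z=(L+1)(z_1-z_1^\circ)$. We have
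$$\operatorname{Cov}\{W(u),W(t)\}=\int\min(|u^{\rm T}\bar z|,|t^{\rm T}\bar z|)\,I\{(u^{\rm T}\bar z)(t^{\rm T}\bar z)>0\}\,\sigma(z)\,dz.$$
Thus $\lambda(u)=\operatorname{Cov}\{W(u),W(t)\}/\operatorname{Var}W(t)$ is continuous and lies in $[0,1]$. If $\lambda(u)=1$, then near $z^\circ$ the function $u^{\rm T}\bar z$ has the sign of $t^{\rm T}\bar z$ and at least its magnitude. Its first slope is then at least $L+1$. So $\lambda<1$ on $\mathcal U$.

The process $W'(u)=W(u)-\lambda(u)W(t)$ is independent of $W(t)$, and
$$\zeta(u)-\zeta(t)=-\{1-\lambda(u)\}W(t)+\big\{W'(u)-\tfrac12u^{\rm T}Hu+\tfrac12t^{\rm T}Ht\big\}.$$
Given $W'$, the last term is continuous and tends to $-\infty$. The whole expression is therefore negative throughout $\mathcal U$ once $W(t)$ is large enough. Hence $P(T\notin\mathcal U)>0$. ∎

## B Proof of Theorem 1

Let $m\in\mathcal N$, and take $p/q$ from Lemma 3. Then $q=o(m)$ and $1/(mq)=r_m^2m^{o(1)}$. Put
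$$G(\theta)=V_m(\theta)-V_m(\theta_0)+D(\theta_0)/m.$$
Lemma 1 and (2) give
$$\frac{D(\theta)}m-C(\rho^2+m^{-2})\le G(\theta)\le\frac{D(\theta)}m-c\rho^2+Cm^{-2}.\tag{5}$$

**Step 1: a gain near $p/q$.** By Assumption 4, there is a fixed $t\in\mathbb R^{l-1}$ with
$$\hat\psi_0(t):=\int\psi_0(z)e^{2\pi it^{\rm T}z}\,dz\ne0.$$
Set $\omega^*=p/q+t/(mq)$. The $q$th Fourier coefficient of $b$ is $-1/(2\pi iq)$, and $e^{2\pi iq\omega^{*{\rm T}}j}=e^{2\pi it^{\rm T}j/m}$. Therefore
$$\Big|\int_0^1D(\tau_0+u/m,\omega^*)e^{-2\pi iqu}\,du\Big|=\frac1{2\pi q}\Big|m^{1-l}\sum_j\psi_0(j/m)e^{2\pi it^{\rm T}j/m}\Big|=\frac{|\hat\psi_0(t)|+o(1)}{2\pi q}.$$
The supremum of a mean-zero function on $[0,1]$ is at least half its $L^1$ norm. So $D(\tau^*,\omega^*)\ge c/q$ for some $\tau^*\in[\tau_0,\tau_0+1/m]$.

By Lemma 3, the squared distance from $(\tau^*,\omega^*)$ to $\theta_0$ is $o\{1/(mq)\}$. This point lies in $\Theta$ for large $m$, and (5) gives a constant $c_1>0$ with
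$$\max_\Theta G\ge\frac{2c_1}{mq}.\tag{6}$$
Both $r_m^2m^{-\delta}$ and $m^{-2}$ are $o\{1/(mq)\}$. By (5) and (6), every $\theta\in\Theta_m(\delta)$ therefore satisfies
$$\frac{D(\theta)}m\ge\frac{c_1}{mq}+c\rho^2.\tag{7}$$

**Step 2: upper bounds.** Combining (7) with (3) gives $\rho\le Ca$. Combining (2) with (3) gives ${\rm Reg}_m(\theta_0)\le Ca^2$. Since $\kappa<k$ is arbitrary,
$$\rho\le r_mm^{o(1)},\qquad {\rm Reg}_m(\theta_0)\le r_m^2m^{o(1)}.\tag{8}$$

**Step 3: lower bounds for $k>1$.** Fix $0<\epsilon<1/(k+1)$. Apply Lemma 2 with $\omega'=\omega_0$, $R=m^{1/(k+1)+\epsilon/2}$ and $J=R^{\kappa-1}$. Because $k>1$, we can choose $\kappa<k$ so that $J/Q_m$ is a positive power of $m$. Whenever $\|\omega-\omega_0\|\le r_mm^{-\epsilon}$, we obtain
$$|D(\theta)|\le C\big(J^{-1}+Q_m^{-1}m^{-\epsilon/2}\big)=o(1/q).$$
By (7), no such $\theta$ belongs to $\Theta_m(\delta)$. The same bound applies at $\theta_0$, so (6) gives
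$${\rm Reg}_m(\theta_0)=\max_\Theta G-D(\theta_0)/m\ge c_1/(mq).$$
Together with (8), this proves part 2.

**Step 4: rational slopes.** Let $\theta\in\Theta_m(\delta)$, and let $L$ be a large constant. Consider Lemma 2 with $\omega'=\omega$, $J=Lq$ and $R=m/(Lq)$. If its hypothesis held, we would have $|D(\theta)|\le2C/(Lq)$, contradicting (7). Hence there are $p'\in\mathbb Z^{l-1}$ and an integer $q'$ with
$$1\le q'\le Lq,\qquad \|q'\omega-p'\|\le Lq/m.\tag{9}$$
By (8) and the identity $Q_mr_m=m^{-1/(k+1)}$,
$$\|q'\omega_0-p'\|\le Lq(\rho+1/m)\le m^{-1/(k+1)+o(1)}.$$
Now (4) gives $q'=Q_mm^{o(1)}$, and (9) gives $\|\omega-p'/q'\|\le m^{-1+o(1)}$.

**Step 5: separation.** Let $p_1/q_1\ne p_2/q_2$ be two fractions from Step 4. Both lie within $r_mm^{o(1)}$ of $\omega_0$. Suppose that, for some fixed $\epsilon>0$ and infinitely many $m$, they are at most $r_mm^{-2\epsilon}$ apart.

Dirichlet's theorem gives integers $i$ and $1\le j\le m^\epsilon$ with $|jq_2-iq_1|\le q_1m^{-\epsilon}$. Put $q_3=jq_2-iq_1$ and $p_3=jp_2-ip_1$. Then
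$$q_3\omega_0-p_3=q_3\Big(\omega_0-\frac{p_1}{q_1}\Big)+jq_2\Big(\frac{p_1}{q_1}-\frac{p_2}{q_2}\Big),$$
and this vector has norm at most $m^{-1/(k+1)-\epsilon+o(1)}$.

If $q_3=0$, it is a nonzero integer vector of norm less than one, which is impossible. If $q_3\ne0$, then (4) gives $|q_3|\ge Q_mm^{o(1)}$, contradicting $|q_3|\le Q_mm^{-\epsilon+o(1)}$. This proves part 1.

**Step 6: the case $k=1$.** Here $q$ and $q'$ are $m^{o(1)}$. If $p/q\ne p'/q'$, their distance would be at least $1/(qq')=m^{o(1)}$. But both lie within $m^{-1/2+o(1)}$ of $\omega_0$, so they coincide. Since $p/q$ is in lowest terms, $q'\ge q$. Then (9) gives $\|\omega-p/q\|\le L/m$, proving part 3. ∎

## C Proof of Theorem 2

Let $\hat\rho=\|\hat\theta-\theta_0\|$. For every $\gamma>0$ and $\kappa\in(0,k)$, equations (2) and (3) and Lemma 4 give
$$0\le\hat V_n(\hat\theta)-\hat V_n(\theta_0)\le-c\hat\rho^2+C(a^2+a\hat\rho)+O_p(n^{-1/3})(s_n+\hat\rho).$$
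Since $s_n\le a+n^{-1/3}$, it follows that
$$\hat\rho=O_p(a+n^{-1/3}).\tag{10}$$

**Above the threshold.** If $\gamma>\gamma^*$, choose $\kappa<k$ so that $a=o(n^{-1/3})$. Then $n^{1/3}(\hat\theta-\theta_0)$ is tight. By (3) and Lemma 4, the process
$$t\mapsto n^{2/3}\{\hat V_n(\theta_0+tn^{-1/3})-\hat V_n(\theta_0)\}$$
converges weakly on compact sets to $W(t)-t^{\rm T}Ht/2$. Lemma 5 and the argmax theorem (VW, Theorem 3.2.2) give convergence to $T$. By (2) and (3),
$${\rm Reg}_m(\hat\theta)\le C(a^2+\hat\rho^2)=O_p(n^{-2/3}).$$
This proves part 1.

**Below the threshold.** If $0<\gamma<\gamma^*$, choose $\delta>0$ with $n^{-1/3}\le r_mm^{-3\delta}$ for large $n$. Then choose $\kappa<k$ with $a\le r_mm^\delta$.

Let $\theta_m$ maximize $V_m$. Equations (2) and (3) give $\|\theta_m-\theta_0\|\le Ca$. Since $\hat V_n(\hat\theta)\ge\hat V_n(\theta_m)$, Lemma 4 and (10) yield
$${\rm Reg}_m(\hat\theta)\le\xi_n(\hat\theta)-\xi_n(\theta_m)=O_p(n^{-1/3}a)=O_p(r_m^2m^{-2\delta}).$$
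Therefore
$$P_m\{\hat\theta\in\Theta_m(\delta)\}\to1.\tag{11}$$

For $k>1$, Theorem 1(2) now proves part 3, and hence part 2. For $k=1$ and $\gamma\ge1/3$, Theorem 1(3) confines $\hat\omega$, with probability tending to one along $\mathcal N$, to a deterministic set of diameter $O(n^{-1/3})$. Any weak limit of $n^{1/3}(\hat\omega-\omega_0)$ along $\mathcal N$ then has bounded support. By Lemma 5, it is not the slope component of $T$. This completes part 2. ∎

## D Proof of Theorem 3

Since $1/3<\gamma<\gamma^*$, there is $\epsilon>0$ such that, for large $n$,
$$m^{-1+\epsilon}\le n^{-1/3}\le r_mm^{-\epsilon}.$$
Thus regret $O_p(n^{-2/3})$ implies (1) with $\delta=\epsilon$. For $\hat\theta$, condition (1) is (11).

Now take $\delta$ from (1), and fix $L>0$. Consider the slopes of members of $\Theta_m(\delta)$ that lie within $Ln^{-1/3}$ of $c_n$. By Theorem 1(1), they are all attached to the same fraction for large $m\in\mathcal N$. They therefore form a set of diameter at most $m^{-1+o(1)}=o(n^{-1/3})$.

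Suppose a weak limit of $n^{1/3}(\tilde\omega-c_n)$ had two distinct support points. Take bounded open neighborhoods of them at positive distance from each other. Each would have probability bounded away from zero along the convergent subsequence. By (1), each would then contain a rescaled slope from $\Theta_m(\delta)$. This contradicts the diameter bound. ∎

## E Proof of Proposition 1

If $\psi_0\equiv0$, then $D\equiv0$. Lemma 1 gives (3) with $a=1/m=o(n^{-1/3})$, and the proof of Theorem 2(1) applies.

For the jittered estimator, let $x^\circ$ be the grid point nearest to $x$. With the true scores, the mean increment of the criterion is
$$\int(h_mf_m)(x^\circ)\Delta_\theta(x)\,dx=M(\theta)+O(\rho/m).$$
So the second bound in (3) holds for this mean with $a=1/m$.

The jittered covariates have a bounded density on a bounded set, which gives the envelope bound in Lemma 4. The second moments of the rescaled increments are now
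$$n^{1/3}\int(S_mf_m)(x^\circ)\,\big|d(x;\theta_0+tn^{-1/3})-d(x;\theta_0+t'n^{-1/3})\big|\,dx.$$
By Assumption 3, they converge uniformly on compact sets to $\int|(t-t')^{\rm T}\bar z|\sigma(z)\,dz$. The nuisance bounds are unchanged because the $U_i$ are independent of the data. Lemma 4 therefore holds for the jittered criterion, centered at the mean above. The rate and argmax arguments of Section C give the limit $T$. ∎
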